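# Federated Learning with Unreliable Clients: Matching Upper and Lower Convergence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma et al. studied federated learning (FL) in which each upload is, with some probability, replaced by a scaled and noisy copy of the local model. We replace their convergence bound with an explicit upper bound that needs fewer assumptions, and we prove a matching lower bound. Whenever training can improve on the untrained model, the two bounds agree up to a universal constant in all parameters at once. This holds for the loss averaged over the rounds, and for the final model after an explicit burn-in. Before the burn-in, the bounds for the final model differ by at most a logarithm. The result shows that the cost of data heterogeneity is at most linear in the number of local iterations for nonnegative scaling, but can be quadratic under sign reversal. It also gives an order-optimal number of local iterations in closed form. Finally, we show that adding clients cannot remove the error floor of plain averaging, while one scalar gain at the server makes the floor inversely proportional to the number of clients.

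## I. Introduction

In FL, clients train on their own data and a server periodically averages their models [2]. The server cannot inspect the local training, so faulty devices and dishonest participants can corrupt the average.

Ma et al. [1] modeled both by letting a client, with probability $p$, multiply its model by $\alpha\in[-1,1]$ and add Gaussian noise. Building on [3], their Theorem 1 bounds the final loss for convex, smooth and Lipschitz objectives. The bound contains a term exponential in the number of local iterations. It also assumes that all iterates are bounded and remain $\varepsilon$-suboptimal, and it has no accompanying lower bound.

Much sharper results are now available for reliable clients [4]–[6], and there are upper bounds for additive channel noise [7]–[9]. To our knowledge, none of them determines the error when the uploaded model is also multiplied by a random, possibly negative, factor. Our contributions are as follows.

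- We prove an upper bound that needs neither bounded iterates nor the parameter $\varepsilon$, and in which Lipschitz continuity is optional (Theorem 1).
- We prove a matching lower bound for every step size $\eta\le1/\beta$, every number of local iterations, and all $p$ and $\alpha$ (Theorem 2).
- We derive an order-optimal number of local iterations, and a server rule that provably improves on plain averaging (Propositions 1–3).

Sections II and III describe the setting. Section IV states and discusses the bounds, and Section V gives the server rule. Section VI reviews related work and Section VII concludes. The theorems are proved in the appendices. Table I collects the notation. We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to universal constants.

**Table I. Main notation**

| Notation | Description |
|---|---|
| $M$, $d$ | Number of clients, model dimension |
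| $\tau$, $K$, $T=K\tau$ | Local iterations, rounds, total iterations |
| $\eta$, $h=\eta\tau$ | Step size, total step size of a round |
| $p$, $\alpha$, $\sigma$ | Probability, scaling and noise level of an unreliable upload |
| $q$, $v$, $s^2$ | Mean shrinkage, its variance, aggregated noise power |
| $\zeta$ | Root-mean-square gradient divergence |
| $x_+$, $x_-$ | $\max\{x,0\}$ and $\max\{-x,0\}$, coordinatewise |
| $\operatorname{avg}$ | The mean $\frac1M\sum_{i=1}^M$ over clients |

## II. Preliminaries for Federated Learning

There are $M\ge2$ clients with losses $F_i:\mathbb R^d\to\mathbb R$. The global loss $F=\operatorname{avg}F_i$ has a minimizer $w^*$, and we write $f=F-F(w^*)$. In round $k$, client $i$ starts from the global model $w_{k-1}$, takes $\tau$ gradient steps of size $\eta$ on $F_i$, and obtains $u_{i,k}$.

**Definition 1.** As in [1], [3], let $\delta_i$ satisfy $\|\nabla F_i(w)-\nabla F(w)\|\le\delta_i$ for all $w$. Let $\zeta\ge0$ satisfy $\operatorname{avg}\delta_i^2\le\zeta^2$.

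## III. System Models

### A. Adversary Model

We use the model of [1]. Let $b_{i,k}$ be independent Bernoulli variables of mean $p$, marking the unreliable uploads. The server computes

$$
w_k=\operatorname{avg}\big(c_{i,k}u_{i,k}+b_{i,k}\xi_{i,k}\big),\qquad c_{i,k}=1-(1-\alpha)b_{i,k}. \tag{1}
$$

The noise vectors $\xi_{i,k}$ are i.i.d., centered and independent of the $b_{i,k}$, with $\mathbb E\|\xi_{i,k}\|^2\le d\sigma^2$. Thus $\sigma$ is an upper bound on the noise level, and $\mathcal N(0,\sigma^2I_d)$ is included. Put

$$
N_k=\sum_ib_{i,k},\qquad A_k=\operatorname{avg}c_{i,k}\in[-1,1],\qquad \xi_k=\operatorname{avg}b_{i,k}\xi_{i,k},
$$

$$
q=p(1-\alpha),\qquad v=\frac{p(1-p)(1-\alpha)^2}{M},\qquad s^2=\frac{pd\sigma^2}{M}.
$$

Then $A_k$ has mean $1-q$ and variance $v$, and $\mathbb E\|\xi_k\|^2\le s^2$.

## IV. Convergence Analysis

**Assumption 1.**

1. Each $F_i$ is convex and $\beta$-smooth, and $0<\eta\le1/\beta$.
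2. $\|w_0\|\le\Theta$ and $\|w^*\|\le\Theta$.
3. Each $F_i$ is $\rho$-Lipschitz, where $\rho\in(0,\infty]$.

For $\rho=\infty$ the third condition is empty, and entries containing $\rho$ are omitted from all minima. Since one can always take $\delta_i\le2\rho$, we assume $\zeta\le2\rho$.

### A. Convergence Bounds

With $1/0=\infty$, define

$$
n=\min\{K,1/q\},\qquad \chi=\min\{1,\beta\eta(\tau-1)\},\qquad \Lambda=1+\ln\big\lceil ne^{-qK/3}\big\rceil,
$$

$$
\psi(r)=\min\{\beta r^2,\rho r\},\qquad \hat\psi(r)=\min\big\{\beta r^2,\ \rho r\sqrt{\min\{1,pM\}}\big\}.
$$

The error is described by $B=B_1+B_2+B_3$, where

$$
\begin{aligned}
B_1&=\frac{\Theta^2}{\eta T}+\frac{q\Theta^2}{h},\\
B_2&=\frac{v\Theta^2}{h}+\min\Big\{\frac{s^2}{h},\ \rho pK\sigma\sqrt d\Big\}+(\chi+v)h\zeta^2,\\
B_3&=\hat\psi(J),\qquad J^2=(q^2+v)\Theta^2+s^2+\frac{p\alpha_-^2}{M}h^2\zeta^2 .
\end{aligned}
$$

The term $B_1$ is the optimization error plus the bias toward the origin. The term $B_2$ collects the accumulated fluctuations and the client drift. The term $B_3$ is the damage done by the most recent aggregation.

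**Theorem 1.** *Under Assumption 1, if $q\le1/2$, then*

$$
\mathbb Ef(w_K)\lesssim B_1+\Lambda B_2+B_3,\qquad \frac1K\sum_{k=1}^K\mathbb Ef(w_k)\lesssim B .
$$

*Proof:* See Appendix A.

**Theorem 2.** *Fix any values of the parameters, with $p\in[0,1]$, $\alpha\in[-1,1]$, and $d\ge M$ if $\alpha<0$. There is an instance satisfying Definition 1 and Assumption 1, with $w_0=0$ and with noise either $\mathcal N(0,\sigma^2I_d)$ or zero, such that*

$$
\mathbb Ef(w_k)\gtrsim\min\{B,\psi(\Theta)\}\qquad\text{for all }K/2\le k\le K .
$$

*If $q>1/2$, the right side can be replaced by $\psi(\Theta)$.*

*Proof:* See Appendix B.

The untrained model satisfies $f(0)\le\psi(\Theta)$. Hence, if $q>1/2$ or $B\ge\psi(\Theta)$, training gains at most a constant factor in the worst case. In all other cases, **the worst-case averaged loss is of order exactly $B$**. The same holds for the final model once $q>0$ and $K\ge\frac3q\ln\frac1q$, because then $\Lambda=1$. For shorter runs, and for $q=0$, we determine the final loss only up to the factor $\Lambda\le1+\ln K$.

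### B. Discussions on the Convergence Bounds

For $\rho=\infty$ and $q\le1/2$, the rate simplifies to

$$
B\asymp\frac{\Theta^2}{\eta T}+\frac{q\Theta^2+s^2}{\eta\tau}+\beta\big[(q^2+v)\Theta^2+s^2\big]+(\chi+v)\eta\tau\zeta^2+\frac{p\alpha_-^2}{M}\beta\eta^2\tau^2\zeta^2. \tag{2}
$$

The last term is present only when $\alpha<0$. It arises because negative weights can move the aggregate outside the convex hull of the origin and the local models.

For comparison, Theorem 1 of [1] states the bound

$$
\frac{1}{T\big(\omega\eta(1-\beta\eta/2)-\rho\Delta/(\tau\varepsilon^2)\big)},\qquad \Delta=\phi(\tau)+q\Theta+\frac{2p\sigma}{\pi\sqrt M}.
$$

Here $\phi(\tau)=\frac\delta\beta((1+\eta\beta)^\tau-1)-\eta\delta\tau$, $\delta=\operatorname{avg}\delta_i$, and $1/\omega$ is the largest squared distance of a global model from $w^*$. The bound is positive only if $\varepsilon^2>\rho\Delta/(\omega h)$, and the loss is assumed to stay above $\varepsilon$. It therefore certifies no error below $\sqrt{\rho\Delta/(\omega h)}$. Table II compares this level with $B$.

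**Table II. Dependence of the error floor on the parameters**

| Effect | Theorem 1 of [1] | Theorems 1 and 2 |
|---|---|---|
| Small shrinkage $q$ | $\sqrt q$ | $q$ |
| Noise, as $M$ grows | $M^{-1/4}$ | $M^{-1}$ |
| Heterogeneity, as $\tau$ grows | Exponential | Linear if $\alpha\ge0$, at most quadratic if $\alpha<0$ |

Our use of $\zeta$ in place of $\delta$ does not enlarge the drift term. Indeed, one can take $\zeta^2\le2\rho\delta$, and $\phi(\tau)\ge\chi h\delta/2$, so $\chi h\zeta^2\le4\rho\phi(\tau)$. We also note that the bounded-iterate assumption of [1] cannot hold almost surely under nonzero Gaussian noise. Moreover, the proof in [1] replaces the aggregate by its mean over the $b_{i,k}$, whereas we analyze (1) itself.

Proposition 3 of [1] shows that the bound given there has an optimal $\tau$. We can now locate the optimum for the rate $B$.

**Proposition 1.** *Let $\rho=\infty$, $\eta=1/\beta$, $q\le1/2$ and $\zeta>0$, and fix $T$. Put*

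$$
\tau_0=\min\Big\{\frac{\beta\Theta\sqrt q}{\zeta},\ \Big(\frac{(1-\alpha)M\beta^2\Theta^2}{\alpha_-^2\zeta^2}\Big)^{1/3}\Big\},
$$

*omitting the second entry if $\alpha\ge0$. Then $\tau^*=\min\{T,\max\{1,\lfloor\tau_0\rfloor\}\}$ minimizes (2) over $\tau\in\{1,\dots,T\}$ up to a universal factor.*

*Proof:* Up to constant factors, (2) is the sum of a quantity independent of $\tau$ and the two functions

$$
D(\tau)=\frac{\beta q\Theta^2}{\tau},\qquad I(\tau)=\frac{\zeta^2}{\beta}\Big(\tau-1+\frac{p\alpha_-^2}{M}\tau^2\Big).
$$

The function $D$ is nonincreasing and $I$ is increasing, which settles the case $D\equiv0$. Otherwise, $I(\tau)\le2D(\tau)$ for $\tau\le\tau_0$, and $I(\tau)\ge D(\tau_0)/2$ for $\tau\ge\max\{2,\tau_0\}$. If $\tau<\tau^*$, then $D(\tau^*)+I(\tau^*)\le3D(\tau)$. If $\tau>\tau^*$, then $\tau^*\ge\tau_0/2$, and so $D(\tau^*)+I(\tau^*)\le5I(\tau)$. ∎

If $\tau^*$ does not divide $T$, running $\lfloor T/\tau^*\rfloor$ rounds costs at most a factor of two in (2). At this step size $\tau^*$ does not depend on $\sigma$. Longer local training offsets the scaling, but it does not reduce the worst-case order of the noise term.

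**Proposition 2.** *If $0<q\le1/2$, the worst-case final loss of (1) is $\gtrsim\psi(q\Theta)$ for all $M$, $d$, $\eta$, $\tau$ and $K$.*

*Proof:* This follows from (14) in Appendix B, whose instance is one-dimensional. ∎

## V. Defensive Mechanism Design

By Proposition 2, adding clients cannot remove the floor of plain averaging. A server that knows $p$ and $\alpha$ can do better without seeing individual uploads. It multiplies the aggregate (1) by

$$
\kappa=\frac{1-q}{(1-q)^2+v},
$$

the classical least-squares gain, which minimizes $\mathbb E(\kappa A_k-1)^2$.

**Proposition 3.** *Suppose that Assumption 1 holds, $M\ge3$, $q\le1/2$ and $\chi<1$. Let $q'=v/((1-q)^2+v)$, and define $\Lambda'$ as $\Lambda$ with $q'$ in place of $q$. With the gain $\kappa$,*

$$
\mathbb Ef(w_K)\lesssim\frac{\Theta^2}{\eta T}+\Lambda'\Big[\frac{v\Theta^2+s^2}{h}+(\chi+v)h\zeta^2\Big].
$$

*In particular, for $\tau=1$ and $\eta=1/\beta$,*

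$$
\mathbb Ef(w_K)\lesssim\frac{\beta\Theta^2}{T}+\frac{\Lambda'p}{M}\Big(\beta\Theta^2+\beta d\sigma^2+\frac{\zeta^2}{\beta}\Big).
$$

*Proof:* The weights $\kappa c_{i,k}$ are i.i.d. with mean $1-q'$ and variance $Mv'$, where $v'=q'(1-q')$. Since $v\le q(2-q)/M\le1/4\le(1-q)^2$, we have $q'\le\min\{1/2,4v\}$ and $\kappa\le2$. Thus $(q',v')$ satisfies (6) below, and the noise power is at most $4s^2$. Steps 1–3 of Appendix A, and the case $\chi<1$ of Step 4, use no other property of the weights. Apply them with $(q',v',2s)$ in place of $(q,v,s)$. ∎

## VI. Related Works

### A. Adversarial and Noisy Models

The closest work is [1], whose model and question we adopt. Wei and Shen [7] study how quickly additive noise must decay to preserve convergence. Upadhyay and Hashemi [8] treat additive noise for nonconvex losses. Rescaling at the server is common in over-the-air FL [9]. Matching bounds are known for Byzantine workers [10] and for label poisoning [11], which are different corruption models. Deliberate shrinking of the global model is used as a regularizer in [12].

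### B. Convergence Analysis

For $p=0$, the two branches of our drift term $\chi h\zeta^2$ correspond to the upper bounds of Woodworth et al. [4] and Patel et al. [6]. Lower bounds for reliable clients appear in [4]–[6]. Our contribution concerns the unreliable uploads and their interaction with this drift.

Several tools are borrowed. Lemma 1 adapts the standard analysis of the averaged local iterate, as in [4]. Our drift instance uses the unequal-curvature idea of [4], [5], and Huber losses are classical worst cases for gradient descent [13]. The passage from averages to the last iterate follows Shamir and Zhang [14]. Coupling two runs of a constant-step method is standard, as in [15]. Beretta et al. [16] showed that i.i.d. additive noise removes the last-iterate logarithm for the one-dimensional subgradient method. Here the logarithm disappears, in any dimension, through the contraction caused by the unreliable clients.

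## VII. Conclusion

We have determined the worst-case error of FL with randomly scaled and noisy uploads up to universal constants, for the averaged loss and for the final model after a burn-in. The bounds give an order-optimal number of local iterations and separate sign reversal from other scaling faults. We leave open whether the factor $\Lambda$ is needed for the final model before the burn-in or when $q=0$.

## Appendix A. Proof of Theorem 1

We use the standard facts that $x\mapsto x-\eta\nabla F_i(x)$ is nonexpansive and that $\|\nabla F\|^2\le2\beta f$. The second fact, together with smoothness and the Lipschitz condition, gives

$$
f(x)\le2f(y)+\psi(\|x-y\|). \tag{3}
$$

**Lemma 1.** *Let a round start at $x$ and produce local models $u_i$. Put $y=\operatorname{avg}u_i$ and $r^2=\operatorname{avg}\|u_i-y\|^2$. Define $\hat f(x)=f(y)$ if $\chi<1$, and $\hat f(x)=\operatorname{avg}f(u_i)$ if $\chi=1$. Then $f(y)\le\hat f(x)$, $r\le h\zeta$, and for every $z$,*

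$$
2h\big(\hat f(x)-f(z)\big)\le\|x-z\|^2-\|y-z\|^2+2\chi h^2\zeta^2. \tag{4}
$$

*Proof:* The first claim follows from convexity. Let $u_i^t$, $y^t$ and $r_t$ be the corresponding quantities after $t$ local steps. By nonexpansiveness, each step increases the distance between $u_i^t$ and gradient descent on $F$ started at $x$ by at most $\eta\delta_i$. Hence $r_t\le\eta t\zeta$.

Let $g_t=\operatorname{avg}\nabla F_i(u_i^t)$, so that $y^{t+1}=y^t-\eta g_t$. Convexity and smoothness of $F_i$ at $u_i^t$ give

$$
\begin{aligned}
F(y^{t+1})-F(z)&\le\langle g_t,y^{t+1}-z\rangle+\tfrac\beta2\big(\|y^{t+1}-y^t\|^2+r_t^2\big)\\
&\le\frac{\|y^t-z\|^2-\|y^{t+1}-z\|^2}{2\eta}+\tfrac\beta2r_t^2 .
\end{aligned}
$$

Smoothness also gives $F(y^{t+1})-F(y^t)\le\frac\eta2\|g_t-\nabla F(y^t)\|^2\le\frac\eta2\beta^2r_t^2$. With $\bar r=\eta(\tau-1)\zeta$, it follows that $F(y)\le F(y^{t+1})+\frac12\eta(\tau-1)\beta^2\bar r^2$ for $0\le t<\tau$. Summing over $t$ yields

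$$
2h(F(y)-F(z))\le\|x-z\|^2-\|y-z\|^2+h\beta\bar r^2\big(1+\beta\eta(\tau-1)\big). \tag{5}
$$

This proves (4) when $\chi<1$.

Now let $\chi=1$. For a single client the same argument has $\bar r=0$, so $2h(F_i(u_i)-F_i(z))\le\|x-z\|^2-\|u_i-z\|^2$. The function $F-F_i$ is $\delta_i$-Lipschitz, and $\operatorname{avg}(F-F_i)(y)=0$. Hence $\operatorname{avg}F(u_i)\le\operatorname{avg}F_i(u_i)+\zeta r$. Averaging over the clients gives

$$
2h(\hat f(x)-f(z))\le\|x-z\|^2-\|y-z\|^2-r^2+2h\zeta r,
$$

and $2h\zeta r-r^2\le h^2\zeta^2$. ∎

Since $v=q(1-\alpha-q)/M$, $M\ge2$ and $q\le1/2$, we have

$$
v\le q-q^2/2,\qquad (1-q)^2+v\le1-3q/4. \tag{6}
$$

Set

$$
y_k=\operatorname{avg}u_{i,k},\quad e_k=\mathbb E\hat f(w_{k-1}),\quad m_k=\mathbb E\|w_k-w^*\|^2,\quad \mu_k=\mathbb E\|y_k\|^2,
$$

$$
V_0=s^2+vh^2\zeta^2,\qquad V=V_0+2\chi h^2\zeta^2,\qquad Q=\Theta^2+nV.
$$

**Step 1: second moments.** Let $\mathbb E_k$ be the expectation conditional on rounds $1,\dots,k-1$, which determine the $u_{i,k}$. The weights are independent with mean $1-q$ and variance $Mv$. So, for any $z$ determined by those rounds,

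$$
\begin{aligned}
\mathbb E_k\|w_k-z\|^2&\le\|(1-q)y_k-z\|^2+v\|y_k\|^2+V_0\\
&=(1-q)\|y_k-z\|^2+q\big(\|z\|^2-\|y_k\|^2\big)+(q^2+v)\|y_k\|^2+V_0 .
\end{aligned} \tag{7}
$$

Take $z=w^*$. By (6),

$$
(q^2+v-q)\|y_k\|^2\le\tfrac{q^2}2\|y_k\|^2\le\tfrac q2\big(\|y_k-w^*\|^2+\Theta^2\big).
$$

Combining (7) with (4) therefore gives

$$
m_k+he_k\le(1-q/2)m_{k-1}+\Gamma,\qquad \Gamma=2q\Theta^2+V\le2Q/n. \tag{8}
$$

For $k\le K$, it follows that

$$
m_k\le4\Theta^2+2n\Gamma\le8Q,\qquad \mathbb E\|y_k-w^*\|^2\le9Q,\qquad \mu_k\le20Q .
$$

Summing (8) also gives

$$
\frac hK\sum_{k=1}^Ke_k\le\frac{4\Theta^2}{K}+\Gamma\lesssim\frac Qn. \tag{9}
$$

**Step 2: a short final window.** Let $l=\lceil ne^{-qK/3}\rceil\le K$. Run one round from two points $x$ and $x'$ with the same weights and noise. The differences $\Delta_i$ of the local models satisfy $\|\Delta_i\|\le\|x-x'\|$. By (6), the expected squared distance between the outputs is

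$$
(1-q)^2\|\operatorname{avg}\Delta_i\|^2+v\operatorname{avg}\|\Delta_i\|^2\le(1-3q/4)\|x-x'\|^2 .
$$

Now run $K-l$ coupled rounds, starting from $w_0$ and from an independent copy of $w_l$. The rounds are i.i.d., so the outputs have the laws of $w_{K-l}$ and $w_K$. The initial mean squared distance is at most $2m_0+2m_l\lesssim Q$. The triangle inequality in $L^2$ and the bound $ql\le3/2$ give

$$
|m_{K-l}-m_K|\lesssim Qe^{-3q(K-l)/8}\lesssim Qe^{-qK/3}\le Ql/n .
$$

Summing (8) over the last $l$ rounds yields

$$
\frac hl\sum_{k=K-l+1}^Ke_k\lesssim\frac Qn. \tag{10}
$$

**Step 3: from the window to the last round.** Fix $1\le j<K$ and put $V'=V+20(q^2+v)Q$. Apply (4) and (7) with $z=y_j$, and use $\mathbb Ef(y_j)\le e_j$. For $j\le k<K$, this gives

$$
2h(e_{k+1}-e_j)\le\mathbb E\|y_k-y_j\|^2-\mathbb E\|y_{k+1}-y_j\|^2+q(\mu_j-\mu_k)+V'.
$$

Sum over $k$. In terms of $G_k=2he_k+q\mu_k$, the result is

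$$
\sum_{k=j+1}^K(G_k-G_j)\le q\mu_K+(K-j)V'.
$$

Let $S_i$ be the mean of $G_{K-i+1},\dots,G_K$. Taking $j=K-i$ gives

$$
S_i-S_{i+1}=\frac{S_i-G_{K-i}}{i+1}\le\frac{q\mu_K}{i(i+1)}+\frac{V'}{i+1}.
$$

Hence $G_K\le S_l+q\mu_K+V'\ln l$. By (10) and $qn\le1$, the first two terms are $\lesssim Q/n$. Also, $q\ln l\le qn\le1$ and $vQ\le v\Theta^2+V$. Therefore

$$
he_K\lesssim Q/n+(V+v\Theta^2)\ln l. \tag{11}
$$

**Step 4: the latest aggregation.** We claim that, for $1\le k\le K$,

$$
\mathbb Ef(w_k)\lesssim
\begin{cases}e_k+Q/(nh),&\chi<1,\\ e_k+\hat\psi(J),&\chi=1.\end{cases} \tag{12}
$$

If $\chi<1$, then $\beta h<2$. By (7) with $z=y_k$, we have $\mathbb E\|w_k-y_k\|^2\lesssim Q/n$, and (3) gives the claim.

Let $\chi=1$, and drop the round index from $u_i$, $b_i$, $c_i$, $A$ and $N$. It suffices to construct $\tilde w$ such that

$$
f(\tilde w)\le\operatorname{avg}f(u_i),\qquad \tilde w=w_k\text{ when }N=0,\qquad \mathbb E\|w_k-\tilde w\|^2\lesssim J^2 .
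$$

Indeed, $\Pr(N\ge1)\le\min\{1,pM\}$, so (12) then follows from (3) and the Cauchy–Schwarz inequality. Note that $\mathbb E\|\xi_k-(1-A)w^*\|^2\le s^2+(q^2+v)\Theta^2$.

*Case $\alpha\ge0$.* Take $\tilde w=\operatorname{avg}(c_iu_i+(1-c_i)w^*)$. The first property follows from convexity. The other two follow from $w_k-\tilde w=\xi_k-(1-A)w^*$.

*Case $\alpha<0$.* Here $p\le q\le1/2$. Put $x_i=u_i-w^*$, $\bar x=\operatorname{avg}x_i$ and $D=\operatorname{avg}b_i(x_i-\bar x)$. Let $t=A_+/(1-N/M)\in[0,1]$, with $t=0$ if $N=M$, and take

$$
\tilde w=w^*+t\operatorname{avg}\big((1-b_i)x_i\big)=w^*+A_+\bar x-tD .
$$

The first property follows from convexity, and the second holds because $t=1$ when $N=0$. For the third, write

$$
w_k-\tilde w=-A_-\bar x-(1-\alpha-t)D+\xi_k-(1-A)w^* .
$$

We bound the first two summands.

If $N=M$, then $D=0$. Otherwise $0\le1-\alpha-t\le\alpha_-M/(M-N)$. Given $N$, the unreliable set is uniformly distributed. The variance formula for sampling without replacement and Lemma 1 give

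$$
\mathbb E\big[\|D\|^2\mid N\big]\le\frac{N(M-N)}{M^2(M-1)}h^2\zeta^2 .
$$

The identity $\binom MN\frac N{M-N+1}=\binom M{N-1}$ gives $\mathbb E\frac N{M-N+1}\le\frac p{1-p}$. Hence

$$
\mathbb E\|(1-\alpha-t)D\|^2\le\frac{\alpha_-^2h^2\zeta^2}{M-1}\,\mathbb E\frac{2N}{M-N+1}\le\frac{8p\alpha_-^2h^2\zeta^2}{M}.
$$

Next, $A_-\le\alpha_-(2N-M)_+/M$. A value $N>M/2$ satisfies $N\ge2$ and $M-N\le N-1$. The ratio of its probabilities under $\mathrm{Bin}(M,p)$ and $\mathrm{Bin}(M,1/2)$ is therefore

$$
(2p)^N(2-2p)^{M-N}\le(2p)^2(2-2p)\big(4p(1-p)\big)^{N-2}\le8p^2 .
$$

Under $\mathrm{Bin}(M,1/2)$, the variable $(2N-M)_+^2$ has mean $M/2$. Thus $\mathbb EA_-^2\le4\alpha_-^2p^2/M$. The variable $A$ is independent of $\bar x$, and we have $pn\le1$ and $V\le s^2+3h^2\zeta^2$. Consequently,

$$
\mathbb E\|A_-\bar x\|^2\lesssim\frac{\alpha_-^2p^2}{M}(\Theta^2+nV)\le q^2\Theta^2+\frac{p\alpha_-^2}{M}V\lesssim J^2 .
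$$

This proves (12).

**Step 5: conclusion.** We have $Q/(nh)\le B_1+V/h$. So (9), (11) and (12) prove both bounds with $s^2/h$ in place of the minimum in $B_2$.

For the other entry of that minimum, let $w_k^0$ be the run with the same $b_{i,k}$ and no noise. Since $|c_{i,k}|\le1$, every round is nonexpansive. Hence

$$
\mathbb E\|w_k-w_k^0\|\le\sum_{j\le k}\mathbb E\|\xi_j\|\le pK\sigma\sqrt d,
$$

and $\mathbb Ef(w_k)\le\mathbb Ef(w_k^0)+\rho pK\sigma\sqrt d$. Applying the bounds already proved to $w_k^0$, with $\sigma=0$, completes the proof. ∎

## Appendix B. Proof of Theorem 2

Let $H_{\lambda,g}(r)$ equal $\lambda r^2/2$ for $0\le r\le g/\lambda$, and $gr-g^2/(2\lambda)$ for larger $r$. Then $H_{\lambda,g}(r)\ge\frac12\min\{\lambda r^2,gr\}$. For a nonempty closed convex set $C$, the function $H_{\lambda,g}(\operatorname{dist}(\cdot,C))$ is convex, $\lambda$-smooth and $g$-Lipschitz.

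Whenever $\lambda\le\beta$ is specified, we write $\theta=1-(1-\eta\lambda)^\tau$. If $\lambda h\le1$, then $\lambda h/2\le\theta\le\lambda h$. Bernoulli's inequality gives

$$
\sum_{j=0}^{k-1}x^j\ge\frac12\min\Big\{k,\frac1{2\epsilon}\Big\}\qquad\text{if }x\in[0,1]\text{ and }1-x\le\epsilon. \tag{13}
$$

**Lemma 2.** *Let $\varphi$ be convex and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$. Let $\mu>0$ and $\bar\mu=\min\{1,\mu\}$.*

*(i) If $Y\ge0$ and $\Pr(Y>0)\le\bar\mu$, then $\mathbb E\varphi(Y)\ge\bar\mu\,\varphi(\mathbb EY/\bar\mu)$.*

*(ii) If $0\le W\le N$, where $N$ is binomial with mean $\mu$, and $\mathbb EW\ge\mu/2$, then $\mathbb E\varphi(\sqrt W)\ge\bar\mu\,\varphi\big(\frac14\sqrt{\max\{1,\mu\}}\big)$.*

*Proof:* For (i), apply Jensen's inequality on $\{Y>0\}$ and use that $t\varphi(x/t)$ is nonincreasing in $t$. For (ii), Hölder's inequality and $\mathbb EW^2\le\mu+\mu^2$ give

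$$
\mathbb E\sqrt W\ge\frac{(\mathbb EW)^{3/2}}{(\mathbb EW^2)^{1/2}}\ge\frac{\mu}{4\sqrt{\max\{1,\mu\}}}.
$$

Now apply (i). ∎

Split $B_3$ according to the three summands of $J^2$. Then $B$ is comparable to the largest of a fixed number of terms, so it suffices to give one instance for each nonzero term. Throughout, $w_0=0$ and $K/2\le k\le K$, and the instances do not depend on $k$. The noise is zero except in Step 3. Losses defined on fewer than $d$ coordinates are constant in the remaining ones.

**Step 0: the case $q>1/2$.** Let every $F_i(x)=H_{\lambda,2\lambda\Theta}(|x-\Theta|)$, with $\lambda=\min\{\beta,\rho/(2\Theta)\}$. All iterates stay in $[-\Theta,\Theta]$, where the loss is quadratic. Hence

$$
\mathbb Ew_k=(1-q)\theta\Theta\sum_{j=0}^{k-1}\big((1-q)(1-\theta)\big)^j .
$$

This is at most $(1-q)\Theta$ if $q\le1$. If $q>1$, the ratio lies in $[-1,0]$, so the sum is nonnegative and $\mathbb Ew_k\le0$. In both cases $\mathbb Ef(w_k)\ge\lambda\Theta^2/8\gtrsim\psi(\Theta)$. From now on $q\le1/2$.

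**Step 1: the terms $B_1$ and $v\Theta^2/h$.** Both are at most $2\Theta^2/(hn)$. Let every $F_i(x)=H_{\beta,g}(|x-\Theta|)$, with $g=\min\{\rho,\Theta/(2hn)\}$. Then $\mathbb Ew_j\le(1-q)(\mathbb Ew_{j-1}+hg)$, so $\mathbb Ew_k\le hgn\le\Theta/2$. Jensen's inequality gives

$$
\mathbb Ef(w_k)\ge H_{\beta,g}(\Theta/2)\gtrsim\min\{\psi(\Theta),\Theta^2/(hn)\}.
$$

If $\Theta^2/(hn)\ge\psi(\Theta)$, this proves the theorem. In Steps 3–6 we may therefore assume $\beta hn\ge1$ and $\rho hn\ge\Theta$.

**Step 2: the term $\hat\psi(\sqrt{q^2+v}\,\Theta)$.** Let every $F_i(x)=H_{\beta,\rho}(|x-\Theta|)$. All iterates stay in $[-\Theta,\Theta]$, so $\Theta-w_k\ge(1-|A_k|)\Theta$. The right side vanishes when $N_k=0$. By (6), $\mathbb E(1-|A_k|)\ge\frac12\mathbb E(1-A_k^2)\ge3q/8$. Lemma 2(i) with $\mu=pM$ gives

$$
\mathbb Ef(w_k)\gtrsim\min\{\beta q^2\Theta^2/\bar\mu,\ \rho q\Theta\}=\hat\psi\big(q\Theta/\sqrt{\bar\mu}\big). \tag{14}
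$$

This suffices, since $q^2+v\le q^2+q^2/(pM)\le2q^2/\bar\mu$.

**Step 3: the two noise terms.** Let every $F_i(w)=H_{\beta,g}(\|w\|)$, with $g\le\rho$ chosen below, and let the noise be $\mathcal N(0,\sigma^2I_d)$. Let $l$ be $1$ or $\lceil n/4\rceil$, so that $l\le k$. Put $P_j=A_{j+1}\cdots A_k$. Local training moves a model by at most $hg$. Unrolling the last $l$ rounds gives

$$
w_k=X+\Xi+E,\qquad X=P_{k-l}\,y_{k-l+1},\qquad \Xi=\sum_{j=k-l+1}^kP_j\xi_j,
$$

where $\|E\|\le r_0$. Here $r_0=(l-1)hg$, read as $0$ if $l=1$.

Given all the $b_{i,j}$ and $y_{k-l+1}$, the vector $\Xi$ has law $\mathcal N(0,\sigma^2WI_d/M^2)$, where $W=\sum_{j=k-l+1}^kP_j^2N_j$. The variable $W$ is bounded by a binomial variable of mean $\mu=pMl$. Also $\mathbb EW\ge\mu/2$, because $P_j$ is independent of $N_j$ and $\mathbb EP_j^2\ge(1-2q)^{l-1}\ge1/2$.

Let $\varphi(r)=H_{\beta,g}((r-r_0)_+)$. A standard Gaussian vector in $\mathbb R^d$ has mean norm at least $\sqrt d/2$. Conditional symmetry of $\Xi$, Jensen's inequality and Lemma 2(ii) give

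$$
\mathbb Ef(w_k)\ge\mathbb E\varphi(\|X+\Xi\|)\ge\mathbb E\varphi(\|\Xi\|)\ge\bar\mu\,\varphi(R),\qquad R=\frac{\sigma\sqrt{d\max\{1,\mu\}}}{8M}.
$$

Note that $\bar\mu R^2=ls^2/64$.

The choice $l=1$, $g=\rho$ gives $\mathbb Ef(w_k)\gtrsim\hat\psi(s)$.

The choice $l=\lceil n/4\rceil$, $g=\min\{\rho,R/(2lh)\}$ has $r_0\le R/2$, and gives

$$
\mathbb Ef(w_k)\gtrsim\min\Big\{\frac{s^2}{h},\ \beta ns^2,\ \rho s\sqrt{n\min\{1,pMn\}}\Big\}.
$$

The second entry is at least the first, since $\beta hn\ge1$. For the third entry there are three cases.

- If $pMn<1$, then $n=K$ because $pM\ge q$. The entry equals $\rho pK\sigma\sqrt d$.
- If $pMn\ge1$ and $s\sqrt n\ge\Theta$, the entry is at least $\psi(\Theta)$.
- If $pMn\ge1$ and $s\sqrt n<\Theta$, the entry is at least $s^2/h$, since $\rho\ge\Theta/(hn)$.

Thus $\mathbb Ef(w_k)\gtrsim\min\{s^2/h,\ \rho pK\sigma\sqrt d,\ \psi(\Theta)\}$.

**Step 4: the term $vh\zeta^2$.** Put $m=\lfloor M/2\rfloor$ and $\nu=m/M\in[1/3,1/2]$. Take $\lambda=1/(hn)\le\beta$ and $L=\zeta/(4\lambda)$. Let $a_i=L$ for $m$ clients, $a_i=-L$ for $m$ clients, and $a_i=0$ for the remaining client, if there is one. Let $F_i(x)=H_{\lambda,2\lambda L}(|x-a_i|)$. All derivatives are bounded by $\zeta/2\le\rho$, so the instance is admissible.

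All iterates stay in $[-L,L]$. There $f(x)=\lambda x^2/2$, and local training maps $x$ to $(1-\theta)x+\theta a_i$. Hence

$$
\mathbb Ew_j^2=\big((1-q)^2+v\big)(1-\theta)^2\,\mathbb Ew_{j-1}^2+2\nu v\theta^2L^2 .
$$

The coefficient of $\mathbb Ew_{j-1}^2$ lies in $[0,1]$ and is at least $1-4/n$. Also $\theta L\ge h\zeta/8$. By (13), $\mathbb Ew_k^2\gtrsim nvh^2\zeta^2$, and so $\mathbb Ef(w_k)\gtrsim vh\zeta^2$.

**Step 5: the term $\chi h\zeta^2$.** Let $\tau\ge2$. Take $\lambda=\min\{\beta,1/h\}$, $t=\lambda h$ and $L=\zeta/(8\lambda)$. Then $\max\{\chi,1/n\}\le t\le1$. Give $m$ clients the loss $H_{\lambda,4\lambda L}(|x+L|)$, give $m$ clients the loss $-\lambda Lx$, and give any remaining client the loss $0$. Again all derivatives are bounded by $\zeta/2$. We have $w^*=0$, and $f(x)=\nu\lambda x^2/2$ on $[-3L,3L]$.

From $x\in[-3L,3L]$, the local models are $(1-\theta)x-\theta L$, $x+tL$ and $x$. Their mean absolute value is at most $3L+\nu(t-2\theta)L\le3L$. Hence every global model stays in this interval, and

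$$
\mathbb Ew_j=(1-q)\big[(1-\nu\theta)\mathbb Ew_{j-1}+\nu(t-\theta)L\big].
$$

Since $(1-t/\tau)^\tau\ge(1-t/2)^2$, we have $t-\theta\ge t^2/4$. Moreover, $1-(1-q)(1-\nu\theta)\le2t$ and $k\ge1/(2t)$. By (13), $\mathbb Ew_k\gtrsim tL=h\zeta/8$. Therefore $\mathbb Ef(w_k)\gtrsim\lambda h^2\zeta^2\ge\chi h\zeta^2$.

**Step 6: the term $\hat\psi(\alpha_-h\zeta\sqrt{p/M})$.** Let $\alpha<0$, so that $p<1/2$. If $\beta h<4$, this term is at most $8vh\zeta^2$, and Step 4 applies. Assume $\beta h\ge4$.

Work in $\mathbb R^M$, with standard basis $\mathbf e_i$ and with superscripts denoting coordinates. Put

$$
\lambda=2/h\le\beta/2,\qquad R=h\zeta/16,\qquad \ell=R/M,\qquad a_i=R\mathbf e_i-\ell\mathbf 1,
$$

$$
F_i(w)=H_{\lambda,2\lambda R}(\|w-a_i\|)+U(w),\qquad U(w)=H_{\beta/2,\rho/2}(\|w_-\|).
$$

Since $2\lambda R=\zeta/4\le\rho/2$, the instance is admissible. Since $\|a_i\|\le R$ and $\operatorname{avg}a_i=0$, the mean of the first summands is minimized at $0$. Hence $w^*=0$ and $f\ge U$.

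On the ball $\|w\|\le R$, a local step of client $i$ multiplies each coordinate by a factor in $[0,1-\eta\lambda]$ and then adds $\eta\lambda a_i$. The factor equals $1-\eta\lambda$ for nonnegative coordinates. Thus the ball is invariant under local steps, and it is also invariant under aggregation.

Let $\epsilon=(1-\eta\lambda)^\tau\le e^{-2}<1/7$. Suppose a round starts with all coordinates in $[-2\ell,2\ell]$. Then

$$
|u_i^{(j)}|\le2\epsilon\ell+(1-\epsilon)|a_i^{(j)}|.
$$

The mean of $|a_i^{(j)}|$ over $i$ is at most $2\ell$, so the next round starts in the same cube. By induction, every round does. Two bounds follow in every round.

First,

$$
u_i^{(i)}\ge-2\epsilon\ell+(1-\epsilon)(M-1)\ell\ge2R/7 .
$$

Second, $u_j^{(i)}\le0$ for $j\ne i$. Indeed, once this coordinate is nonpositive it remains so. If it stayed positive throughout the round, it would end at most at $2\epsilon\ell-(1-\epsilon)\ell<0$, a contradiction.

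The process is invariant under simultaneous permutation of clients and coordinates. So $\mathbb Eu_{j,k}^{(i)}$ has the same value $t_0\le0$ for all $j\ne i$. The vector $b=(b_{i,k})_i$ is independent of the local models of round $k$, and therefore

$$
\mathbb E\big[w_k^{(i)}\mid b\big]=\frac1M\Big(c_{i,k}\,\mathbb Eu_{i,k}^{(i)}+t_0\sum_{j\ne i}c_{j,k}\Big).
$$

If $b_{i,k}=1$ and $N_k\le(M+1)/2$, then $\sum_{j\ne i}c_{j,k}\ge M-2N_k+1\ge0$. The conditional mean is then at most $-2\alpha_-R/(7M)$.

Let $W=N_k\mathbf 1\{N_k\le(M+1)/2\}$. Since $p<1/2$,

$$
\mathbb EW=pM\Pr\big(\mathrm{Bin}(M-1,p)\le(M-1)/2\big)\ge pM/2 .
$$

Jensen's inequality and Lemma 2(ii) now give

$$
\mathbb Ef(w_k)\ge\mathbb EU\big(\mathbb E[w_k\mid b]\big)\ge\mathbb EH_{\beta/2,\rho/2}\Big(\frac{2\alpha_-R}{7M}\sqrt W\Big)\gtrsim\hat\psi\big(\alpha_-h\zeta\sqrt{p/M}\big).
$$

All terms of $B$ are covered. Choosing the instance for the largest term completes the proof. ∎
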